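\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hg}{\hat g}
\newcommand{\oL}{\overline{L}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\pd}{pd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\edim}{edim}

\title{Positive-Confidence Classification without Overlap\\ for Almost All Parameters of Exponential-Rational Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

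\begin{document}
\maketitle

\begin{abstract}
How many positive examples with confidence does a classifier need when the confidence can be arbitrarily close to zero? The known error bound for \emph{positive-confidence (Pconf) classification} grows with the inverse of the smallest confidence. We remove this dependence for well-specified models built from arithmetic operations and exponentials. We assume exact confidence values, inputs and constants of bounded bit length, and a normalization at zero weights. For Lebesgue-almost every parameter vector, and simultaneously for all input distributions, a simple rule has expected excess risk at most $s/(n+1)$ from $n$ examples, where $s$ is polynomial in the size of the model. The model need not be identifiable. The result covers Gaussian mixtures, convolutional and recurrent networks with logistic, $\tanh$ or SiLU units, and transformers with these units and no normalization layers. It concerns sample size and not running time. We also show that exponentially many examples can be necessary if all parameters must be handled, if a ReLU unit is allowed, or if the confidence is withheld.
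\end{abstract}

\section{Introduction}

In many applications only one of two classes can be observed. Ishida, Niu and Sugiyama \cite{ishida} showed that a classifier can still be trained if each positive example $x$ comes with its confidence $r(x)=\Pr(y=+1\mid x)$. Their method reuses $x$ as a negative example with weight $(1-r(x))/r(x)$. Its error bound requires \emph{overlap}, meaning $r\ge C_r$ for a constant $C_r>0$, and it grows like $1/C_r$.

Overlap says that no input is clearly negative. It therefore fails for well-separated classes, where most negative inputs lie in regions that a positive sample never visits. Reweighting cannot reach these regions. Any information about them has to come from the model, which links the confidence at observed inputs to the confidence elsewhere. We ask whether a flexible model, such as a deep network, provides this link from a sample of reasonable size.

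In the worst case it does not. A network with $d+1$ hidden $\tanh$ units on $\{0,1\}^d$ can require about $2^{d-1}$ Pconf examples (Theorem~\ref{thm:lower}). Our main result is that, for a wide class of models, all such difficulty is confined to a set of parameters of measure zero.

We consider well-specified \emph{exponential-rational models}. These are computed from their parameters by arithmetic operations and exponentials, subject to the size and normalization conditions of Definition~\ref{def:model}. The confidence is observed exactly. We prove that, outside one null set of parameters,
\[
\text{expected excess risk}\ \le\ \frac{\mathrm{poly}(\text{model size})}{n+1}
\qquad\text{for every input distribution}
\]
(Theorem~\ref{thm:main}). The distribution may be chosen with knowledge of the parameters. The bound involves neither $C_r$ nor the magnitude of the weights, and the classifier never predicts positive where the Bayes classifier predicts negative.

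Behind this bound is a structural theorem (Theorem~\ref{thm:star}). At almost every parameter, in \emph{any} set of inputs, all but polynomially many of the outputs are determined by the other outputs. A dimension count would only show that they are determined up to finitely many alternatives. This is not enough here, since a single alternative can place half of the test distribution on the wrong side of the boundary. We exclude the alternatives by turning them into elements of a Galois group and applying Lagrange's theorem.

\paragraph{Related works}
The guarantee of \cite{ishida} needs overlap but no model for the posterior, whereas ours needs a model but no overlap. Later work treats skewed confidence \cite{shinoda} and calibration from Pconf data \cite{futami}, again by reweighting. Learning from positive examples without confidence goes back to \cite{natarajan,kivinen}. Its sample complexity is governed by a version of the star number \cite{hannekeyang,hanneke}, and the proper case is characterized in \cite{bendavid}. Lee, Mehrotra and Zampetakis \cite{lee} avoid the worst case by restricting the input distribution, while we leave the distribution free. Our learning rule is the reliable learner of Rivest and Sloan \cite{rivest}, and its leave-one-out analysis is standard \cite{hlw}. Our contribution is the bound on the star number.

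Network identification is also related. Under genericity conditions, a $\tanh$ network is determined up to symmetry by the function it computes \cite{fefferman,vlacic}. For analytic models with $p$ parameters, $2p+1$ \emph{generic} inputs determine the function \cite{sontag,grohs}, and specially constructed inputs do so for shallow networks \cite{xia}. These results do not apply to an arbitrary distribution on pixels or tokens, whose support is neither generic nor under our control. Polynomial bounds on the VC dimension \cite{karpinski} do not suffice either, as Theorem~\ref{thm:lower} shows. Fields of identifiable functions are a standard tool for differential equation models \cite{ovchinnikov}. For squared distances between generic points, a bound in the spirit of Theorem~\ref{thm:star} is the edge bound for minimally globally rigid graphs \cite{garamvolgyi}.

The proof relies on the transcendence theorem of Ax \cite{ax} and on results of Kirby \cite{kirby}. The predimension, its smallest minimizer and free exponential extensions come from the work of Hrushovski \cite{hrushovski} and Zilber \cite{zilber}.

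\paragraph{Organization}
Section~\ref{sec:problem} defines the problem and the models. Section~\ref{sec:main} gives the learning rule, its analysis and examples. Section~\ref{sec:lower} gives lower bounds. All proofs are in Appendix~\ref{sec:proofs}.

\section{Problem formulation}\label{sec:problem}

Let $\cX$ be a finite input space, for example the vectors of $d$ integers of $b$ bits each. A model is a family of functions $f_x:\bR^p\to\bR$, one for each $x\in\cX$. The input has an unknown distribution $\mu$, and the label $y\in\{+1,-1\}$ satisfies
\[
\Pr(y=+1\mid x)=r_\theta(x)=\psi(f_x(\theta))
\]
for an unknown $\theta\in\bR^p$. The link $\psi$ is a known continuous injection from the range of the model into $(0,1]$, such as the logistic function.

Write $\pi_+=\bE_\mu[r_\theta(x)]$, and let $\mu_+(x)=\mu(x)r_\theta(x)/\pi_+$ be the distribution of the positive class. The learner receives $(x_i,r_i)_{i=1}^n$, where the $x_i$ are drawn independently from $\mu_+$ and $r_i=r_\theta(x_i)$. A classifier $g$ has risk $R(g)=\Pr(g(x)\ne y)$ under the full distribution. The Bayes classifier predicts $+1$ exactly when $r_\theta(x)\ge1/2$, and its risk is $R^*$.

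\begin{definition}\label{def:model}
Let $p,h\ge1$ and $k\ge0$ be integers. The model is \emph{exponential-rational of size $(p,k,h)$} if, for each $x\in\cX$, there are polynomials $P_{x,i},Q_{x,i}$ with integer coefficients such that
\begin{equation}\label{eq:model}
u_{x,i}=\frac{P_{x,i}(\theta,e^{u_{x,1}},\dots,e^{u_{x,i-1}})}{Q_{x,i}(\theta,e^{u_{x,1}},\dots,e^{u_{x,i-1}})}
\quad(1\le i\le k+1),\qquad f_x=u_{x,k+1},
\end{equation}
and the following conditions hold.
\begin{enumerate}
\item[(M1)] For each polynomial, the degree and the sum of the absolute values of the coefficients are at most $2^h$.
\item[(M2)] No denominator in \eqref{eq:model} vanishes at any $\theta\in\bR^p$.
\item[(M3)] At $\theta=0$ we have $u_{x,1}=\dots=u_{x,k}=0$, and the value of every denominator divides one positive integer $q\le2^h$ that does not depend on $x$.
\end{enumerate}
We call $u_{x,1},\dots,u_{x,k}$ the \emph{exponents} of $x$.
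\end{definition}

Apart from these conditions, the polynomials may depend on $x$ in any way. For a neural network, (M3) amounts to requiring that zero weights give zero pre-activations; see Section~\ref{sec:examples}.

\section{Pconf classification without overlap}\label{sec:main}

We first reduce the risk of a cautious rule to a combinatorial quantity. We then bound this quantity and give examples.

\subsection{The learning rule}

The rule predicts positive only when every model that reproduces the data does so:
\begin{equation}\label{eq:rule}
\hg(x)=+1\iff r_{\theta'}(x)\ge\tfrac12\ \text{ for all $\theta'\in\bR^p$ with $r_{\theta'}(x_i)=r_i$, $i=1,\dots,n$.}
\end{equation}
It does not use the class prior and has no hyper-parameter.

Following \cite{hannekeyang}, call $X\subseteq\cX$ a \emph{star at $\theta$} if each $x\in X$ has a \emph{witness} $\theta^x\in\bR^p$ such that
\[
f_x(\theta^x)\ne f_x(\theta),\qquad f_z(\theta^x)=f_z(\theta)\quad\text{for all }z\in X\setminus\{x\}.
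\]

\begin{lemma}\label{lem:loo}
Suppose that every star at $\theta$ has at most $s$ elements, where $s\ge1$. Then, for every $\mu$ and $n\ge1$,
\begin{equation}\label{eq:expected}
\bE[R(\hg)]-R^*\le\frac{\pi_+s}{n+1}.
\end{equation}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:highprob}
R(\hg)-R^*\le\frac{e\,\pi_+s\,\lceil\ln(1/\delta)\rceil}{n}.
\end{equation}
Moreover, $\hg(x)=+1$ always implies $r_\theta(x)\ge1/2$.
\end{lemma}

\subsection{Theoretical analysis}

The following theorem is the core of the paper. The witnesses in it range over all of $\bR^p$.

\begin{theorem}\label{thm:star}
There is an absolute constant $c$ with the following property. For every exponential-rational model of size $(p,k,h)$ and Lebesgue-almost every $\theta\in\bR^p$, each star at $\theta$ has at most
\[
s=\big(2p(k+1)h\big)^c
\]
elements. If $k=0$, one can take $s=p(h+1)$.
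\end{theorem}

Combining it with Lemma~\ref{lem:loo} gives the learning guarantee.

\begin{theorem}\label{thm:main}
For every exponential-rational model there is a null set $\mathcal N\subset\bR^p$ such that, for all $\theta\notin\mathcal N$, all distributions $\mu$ on $\cX$ and all $n\ge1$, the rule \eqref{eq:rule} applied to exact Pconf data satisfies \eqref{eq:expected} and \eqref{eq:highprob}, with $s$ as in Theorem~\ref{thm:star}.
\end{theorem}

The idea of Theorem~\ref{thm:star} is easiest to see when $k=0$. Choose a transcendence basis among the rational functions $f_x$ of a star, and adjoin the other $f_x$ one at a time. For generic $\theta$, a witness shows that the new function is not in the field generated so far. Each step therefore at least doubles the degree of the extension. By B\'ezout's theorem the total degree is at most $2^{hp}$, so there are at most $hp$ steps.

With exponentials, each input can contribute new transcendental functions, and the field generated by the outputs has no useful degree. We recover a finite degree in three stages.
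\begin{enumerate}
\item Polynomially many outputs determine a space $W$ of exponents that all the remaining witnesses preserve. Because the witnesses are real, they act on it through a finite group.
\item Every other output is obtained by arithmetic and exponentiation from a single field $K_0$. The degree of $K_0$ over the field attached to $W$ is at most exponential in a polynomial of the model size.
\item The relevant Galois group acts on everything obtained in this way. The stabilizers of the outputs give a strictly decreasing chain of subgroups, and the doubling argument applies to this chain.
\end{enumerate}

For bounded weights, the guarantee survives sufficiently small errors in the confidence. Let $\Theta\subset\bR^p$ be compact and let $\gamma>0$. Suppose that the learner sees arbitrary values $\tilde r_i$ with $|\tilde r_i-r_\theta(x_i)|\le\alpha$. Let $\tilde g(x)=+1$ exactly when $r_{\theta'}(x)\ge1/2-\gamma$ for all $\theta'\in\Theta$ with $\max_i|r_{\theta'}(x_i)-\tilde r_i|\le\alpha$.

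\begin{proposition}\label{prop:noise}
For each $\theta\in\Theta\setminus\mathcal N$ there is $\alpha_0>0$, independent of $\mu$ and $n$, such that
$\bE[R(\tilde g)]-R^*\le\pi_+s/(n+1)+2\gamma$ whenever $\alpha\le\alpha_0$.
\end{proposition}

The tolerance $\alpha_0$ depends on the model, the link, $\theta$, $\Theta$ and $\gamma$. We do not give a quantitative bound on it.

\subsection{Examples}\label{sec:examples}

Let the inputs be integer vectors with entries of absolute value at most $2^b$, where $b\ge1$. A \emph{softmax network with $N$ operations} starts with the input entries and the constant $1$ as signals. Each operation creates a new signal in one of three ways:
\begin{itemize}
\item add two signals;
\item multiply a signal by a weight $\theta_j$, or by a rational constant whose numerator and denominator have absolute value at most $2^b$;
\item multiply a signal by $e^{v_1}/(e^{v_1}+\dots+e^{v_t})$, where $t\le N$ and each $v_i$ is a sum of at most $N$ products of at most three signals.
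\end{itemize}
We require each $v_i$ to vanish at $\theta=0$ for every input. Weights may be shared freely. The output is the last signal.

\begin{proposition}\label{prop:networks}
A softmax network with $p$ weights and $N$ operations is exponential-rational with $k\le N^2$ and $h=O(N(b+\log N))$.
\end{proposition}

For these networks, $s$ is polynomial in $p$, $N$ and $b$, at any depth. The logistic function is $\sigma(a)=e^a/(e^a+e^0)$. From it we obtain $\tanh a=2\sigma(2a)-1$, the SiLU unit $a\sigma(a)$, and the usual GELU approximation $a\sigma(c_1a+c_2a^3)$ with rational $c_1,c_2$. Attention is obtained by taking the $v_i$ to be inner products of queries and keys. A Gaussian mixture posterior is a sum of softmax terms in which each $v_i$ is a quadratic function of $x$ with free coefficients.

Convolutions, skip connections, LSTM cells and soft mixtures of experts can thus be combined at will, subject to the condition at $\theta=0$. Square roots and logarithms are not covered, which excludes layer normalization and softplus.

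\section{Lower bounds}\label{sec:lower}

Theorem~\ref{thm:main} uses a null set of exceptions, a restricted set of operations and the confidence values. The next result shows that none of the three can simply be dropped.

\begin{theorem}\label{thm:lower}
Let $\cX=\{0,1\}^d$, let $\psi$ be the logistic function, and let $n<2^{d-1}$. In each of the following settings, every learner that uses $n$ positive examples has expected excess risk at least $1/6$ under some distribution $\mu$.
\begin{enumerate}
\item[(a)] The model has one hidden layer of $d+1$ $\tanh$ units and the confidence is exact. The bound holds for some $\theta$.
\item[(b)] The model is $f_x=c_0-a\max(0,w^\top x+w_0)$ and the confidence is exact. The bound holds on a set of parameters of positive measure.
\item[(c)] The model is $f_x=w^\top x+w_0$ and the confidence is not observed. The bound holds on a set of parameters of positive measure.
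\end{enumerate}
\end{theorem}

The models in (a) and (c) are exponential-rational of size polynomial in $d$. Part (a) is therefore an exponential gap between all parameters and almost all parameters. Part (c) is an exponential gap between positive data with and without confidence, even when a null set is excluded.

\section{Conclusion}

For well-specified exponential-rational models with exact confidence, polynomially many positive examples suffice at almost every parameter and under every input distribution. Neither overlap nor identifiability is needed. We have not optimized the exponent $c$, and we do not claim that the rule can be evaluated efficiently. It remains open whether the dependence on the bit length of the inputs can be removed, whether normalization layers can be included, and how accurate the confidence has to be.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:loo}}

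Say that $S\subseteq\cX$ \emph{determines} $x$ if every $\theta'$ that gives the same outputs as $\theta$ on $S$ also gives the same output at $x$. Let $\mathrm{Un}(S)$ be the set of inputs that $S$ does not determine. It shrinks as $S$ grows.

The true parameter is among those tested in \eqref{eq:rule}, so $\hg(x)=+1$ implies $r_\theta(x)\ge1/2$. Let $S$ be the set of sampled inputs. Outside $\mathrm{Un}(S)$, the rule agrees with the Bayes classifier. Since $2r-1\le r$ for $r\le1$,
\[
R(\hg)-R^*\le\sum_{x\in \mathrm{Un}(S)}\mu(x)r_\theta(x)=\pi_+\,\mu_+(\mathrm{Un}(S)).
\]
Among $n+1$ draws, those not determined by the other $n$ are distinct and form a star. By exchangeability, $\bE[\mu_+(\mathrm{Un}(S))]\le s/(n+1)$, which proves \eqref{eq:expected}.

For \eqref{eq:highprob}, take $l=\lceil\ln(1/\delta)\rceil$ disjoint blocks of $\lfloor n/l\rfloor$ examples. The expected undetermined mass of a block is at most $sl/n$. By Markov's inequality and independence, all the blocks have undetermined mass above $esl/n$ with probability at most $e^{-l}\le\delta$. The full sample does at least as well as any block. \qed

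\subsection{Results used in the proof of Theorem~\ref{thm:star}}

We write $\td$ for transcendence degree, $\overline F$ for the algebraic closure of $F$ in $\bC$, and $e^W=\{e^w:w\in W\}$.

An \emph{exponential derivation} is a derivation $\partial$ of $\bC$ with $\partial e^a=e^a\partial a$ for all $a$. For $S\subseteq\bC$, let $\cl(S)$ be the set of numbers killed by every exponential derivation that kills $S$. Put $C=\cl(\emptyset)$. This is an algebraically closed field that is closed under $\exp$ and contains $2\pi i$.

A \emph{space} is a $\bQ$-subspace $Y$ with $C\subseteq Y\subseteq\bC$ and $\dim(Y/C)<\infty$. For a finite tuple $a$, its \emph{predimension} at $Y$ is
\[
\pd(a;Y)=\td\big(C(a,Y,e^Y)/C\big)-\dim(Y/C).
\]
For a finite-dimensional $\bQ$-subspace $W$ we write $\pd(a;W)=\pd(a;W+C)$. We use the following published results.

\begin{enumerate}
\item[(F1)] \cite[Theorem 1.1]{kirby} The operator $\cl$ is a pregeometry. A number lies in $\cl(S)$ if and only if it is a coordinate of a nonsingular solution of a square system of exponential polynomial equations over $S$. In particular, the closure of a finite set is countable. We write $\edim$ for the dimension in this pregeometry.
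\item[(F2)] \cite[Theorems 1.2 and 1.3]{kirby} The minimum of $\pd(a;Y)$ over all spaces $Y$ is $\edim(a)$. Kirby takes spaces that contain $a$. This gives the same minimum, since adding $a$ to $Y$ cannot increase $\pd(a;Y)$.
\item[(F3)] \cite[Theorem 3]{ax} Let $\partial$ be a derivation of a field of characteristic zero, with field of constants $F_0$. Let $l\ge1$, $z_i\neq0$ and $\partial z_i=z_i\partial y_i$ for $1\le i\le l$. If the $y_i$ are $\bQ$-linearly independent modulo $F_0$, then $\td(F_0(y,z)/F_0)\ge l+1$.
\item[(F4)] \cite{khovanskii} The common zero set in $\bR^l$ of finitely many real polynomials in $y_1,\dots,y_l,e^{y_1},\dots,e^{y_l}$ has finitely many connected components.
\item[(F5)] (Minkowski) A finite subgroup of $\mathrm{GL}_l(\bQ)$ embeds in $\mathrm{GL}_l(\mathbb F_3)$, so its order is at most $3^{l^2}$.
\item[(F6)] (B\'ezout) If $g_1,\dots,g_l$ are algebraically independent rational functions of $l$ variables $y$, then $[C(y):C(g)]\le\prod_i\deg g_i$. Here $\deg$ is the larger of the degrees of the numerator and the denominator.
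\end{enumerate}

We also use a standard property of K\"ahler differentials. For fields $\kappa\subseteq F\subseteq\cE$ of characteristic zero, the span of $dF$ in $\Omega_{\cE/\kappa}$ has dimension $\td(F/\kappa)$. An element $g\in\cE$ is algebraic over $F$ exactly when $dg$ lies in this span.

\subsection{Proof of Theorem~\ref{thm:star}}

Since $\cX$ is finite, it suffices to fix a nonempty $X\subseteq\cX$ and prove the following for almost every $\theta$: if $X$ is a star at $\theta$, then $|X|\le s$.

An integer is \emph{small} if its absolute value is at most $2^{(2p(k+1)h)^{c'}}$, where $c'$ is an absolute constant that increases a bounded number of times during the proof. An integer vector or matrix is small if its entries are. A Laurent polynomial with integer coefficients is small if its exponents and the sum of the absolute values of its coefficients are. Sums, products and determinants involving polynomially many small objects are small. None of these bounds depends on $|X|$.

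\subsubsection*{Step 1: Generic parameters and generic witnesses}

By (M2), each $f_x$ is analytic on $\bR^p$. Let $\rho$ be the largest rank of $(\nabla f_x(\theta))_{x\in X}$ over all $\theta$. If $\rho=0$, then $X$ is never a star, so assume $\rho\ge1$. Choose $B\subseteq X$ and $I\subseteq\{1,\dots,p\}$, both of size $\rho$, such that $\det(\partial f_x/\partial\theta_i)_{x\in B,i\in I}$ is not identically zero. Let $J$ be the complement of $I$. For $A\subseteq X$, write $f_A=(f_x)_{x\in A}$.

Call $\theta\in\bR^p$ \emph{generic} if $\edim(\theta)=p$.

\begin{lemma}\label{lem:generic}
For almost every $\theta$, the point $\theta$ is generic, the above minor is nonzero at $\theta$, and every $x\in X\setminus B$ that has a witness has a generic witness.
\end{lemma}

\begin{proof}
By (F1), the set where $\theta_i\in\cl(\{\theta_j:j\ne i\})$ is a countable union of projections of locally closed sets, so it is measurable. Its sections in direction $i$ are countable. Hence almost every point is generic. The minor is a nonzero analytic function, so it vanishes only on a null set.

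By Sard's theorem, almost every $y\in\bR^\rho$ is a regular value of $f_B$. By Fubini's theorem in countably many submersion charts, generic points are dense in $f_B^{-1}(y)$ for almost every regular value $y$. Since $f_B$ is a submersion almost everywhere, $y=f_B(\theta)$ has both properties for almost every $\theta$.

A witness for $x\notin B$ lies in $f_B^{-1}(y)$. At every point of this fiber, the gradients of $f_B$ are independent, so they span all $\nabla f_z$ with $z\in X$. Thus every $f_z$ is locally constant on the fiber, and a nearby generic point of the fiber is also a witness.
\end{proof}

From now on, fix such a $\theta$, assume that $X$ is a star at $\theta$, and fix generic witnesses $\theta^x$ for $x\in X\setminus B$.

Exponential derivations act on $f_x(\theta)$ by the chain rule. Since $\theta$ is generic, they can take arbitrary values on $\theta_1,\dots,\theta_p$. Hence $\edim(f_A(\theta))$ is the rank of the gradients of $f_A$ at $\theta$. In particular,
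\begin{equation}\label{eq:edim}
\edim(f_A(\theta))=\rho\qquad\text{for }B\subseteq A\subseteq X.
\end{equation}

Let $\Lambda$ be the additive group of functions generated by the exponents of all $x\in X$, and let $V=\bQ\Lambda$. Let $V_A$ be the $\bQ$-span of the exponents of the inputs in $A$.

\begin{lemma}\label{lem:free}
At any generic point, evaluation is an injective map $V\to\bC/C$. The $p$ coordinates of the point, together with the exponentials of the values of a basis of $V$, are algebraically independent over $C$.
\end{lemma}

\begin{proof}
List the exponents input by input, in the order of \eqref{eq:model}, and delete each one that is in the $\bQ$-span of the earlier ones. This gives a basis $v_1,v_2,\dots$ of $V$. Suppose that both claims hold for the span $V'$ of $v_1,\dots,v_{t-1}$. Then evaluation is injective on the ring of functions $C[\theta,e^{V'}]$.

Each $v\in V'+\bQ v_t$ is a quotient of two elements of this ring, with a denominator that vanishes nowhere. If the value of $v$ lies in $C$, then $v$ is therefore a constant function, and (M3) gives $v=0$. This proves the first claim for $v_1,\dots,v_t$.

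By (F2), the coordinates, the values of $v_1,\dots,v_t$ and their exponentials generate a field of transcendence degree at least $p+t$ over $C$. The values of the $v_i$ are algebraic over the other $p+t$ generators, so those generators are independent. A change of basis of $V$ does not affect the algebraic closure of the field that they generate.
\end{proof}

We now identify functions with their values at $\theta$, and put
\[
\cE=C(\theta,e^V),\qquad \kappa=C(f_B).
\]
Note that $V_A$ and $f_A$ lie in $\bQ(\theta,e^{\Lambda\cap V_A})$. By Lemma~\ref{lem:free}, evaluation at $\theta^x$ defines a $C$-embedding $\varphi_x:\cE\to\bC$ for each $x\in X\setminus B$. It satisfies $\varphi_x(e^v)=e^{\varphi_x(v)}$ for $v\in V+C$, it maps $V$ into $\bR$, and
\begin{equation}\label{eq:witness}
\varphi_x(f_z)=f_z\iff z\ne x\qquad(z\in X).
\end{equation}

\subsubsection*{Step 2: Differentials and their denominators}

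For $v\in V$, let $\omega_v=de^v/e^v-dv$. This expression is $\bQ$-linear in $v$. Put $Q_x=\prod_iQ_{x,i}$, evaluated as in \eqref{eq:model}.

Differentiate \eqref{eq:model} in $\Omega_{\cE/C}$, using $de^u=e^u(du+\omega_u)$. By induction on $i$, the form $(Q_{x,1}\cdots Q_{x,i})^2du_{x,i}$ is a combination of $d\theta_1,\dots,d\theta_p$ and the $\omega_{u_{x,l}}$ with $l<i$. The coefficients are small polynomials in $\theta$ and the $e^{u_{x,l}}$, and the coefficient of $d\theta_j$ in $du_{x,i}$ is $\partial u_{x,i}/\partial\theta_j$. It follows that the $d\theta_j$ and the $\omega_v$ for a basis of $V$ span $\Omega_{\cE/C}$. By Lemma~\ref{lem:free} they form a basis.

Passing to $\Omega=\Omega_{\cE/\kappa}$ imposes the relations $df_B=0$. These eliminate the $d\theta_i$ with $i\in I$, by Cramer's rule. We may therefore identify
\[
\Omega=\cE\otimes_\bQ(V\oplus\bQ^J),
\]
where $v\in V$ corresponds to $\omega_v$ and the standard basis of $\bQ^J$ corresponds to the $d\theta_j$. \emph{All differentials below are taken in $\Omega$.} Cramer's rule also gives the following statement.
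\begin{enumerate}
\item[(D)] There is a small polynomial $D_B$ in $\theta$ and the exponentials of the exponents of $B$, nonzero in $\cE$, with the following property. For all $x\in X$ and $i\le k+1$, the form $D_BQ_x^2\,du_{x,i}$ is a combination of the $d\theta_j$ with $j\in J$, the $\omega_u$ for exponents $u$ of $B$, and the $\omega_{u_{x,l}}$ with $l<i$. Its coefficients are small polynomials in $\theta$ and the exponentials of the exponents of $B\cup\{x\}$.
\end{enumerate}

By Lemma~\ref{lem:free}, $\cP=\bZ[\theta,e^\Lambda]$ is a polynomial ring in $\theta$ over a ring of Laurent polynomials. The \emph{content} of an element is the greatest common divisor of its coefficients. Let $\cR$ be the localization of $\cP$ at the elements of content $1$. Then $\cR\otimes\bQ=\bQ(\theta,e^\Lambda)$, and $\cR$ is flat over $\bZ$ because it is torsion-free. Gauss's lemma gives
\begin{equation}\label{eq:gauss}
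\cR\cap\bQ\cP=\cP.
\end{equation}

The content of $Q_{x,i}$, viewed in $\cP$, divides its value at the origin, and so it divides $q$ by (M3). Let $M$ be $q^{2(k+1)}$ times the content of $D_B$. Then $M$ is small, and \eqref{eq:model} and (D) give
\begin{equation}\label{eq:integral}
q\lambda\in\cR,\qquad M\,d\lambda\in\cR\otimes_\bZ(\Lambda\oplus\bZ^J)\qquad\text{for all }\lambda\in\Lambda.
\end{equation}

\subsubsection*{Step 3: A space preserved by the witnesses}

\begin{lemma}\label{lem:hull}
Let $B\subseteq A\subseteq X$. There is a subspace $W_A\subseteq V_A$ such that $W_A+C$ is the smallest space $Y$ with $\pd(f_A;Y)=\rho$. It has the following properties.
\begin{enumerate}
\item[(a)] $\pd(f_B;W_A)=\rho$, and $W_A\subseteq W_{A'}$ whenever $A\subseteq A'\subseteq X$.
\item[(b)] $\varphi_x(W_A+C)=W_A+C$ for all $x\in X\setminus A$.
\item[(c)] The only $\kappa$-derivation $\partial$ of $\kappa(W_A,e^{W_A})$ with $\partial e^w=e^w\partial w$ for all $w\in W_A$ is zero.
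\item[(d)] $W_A$ is the smallest subspace $W'\subseteq V$ such that $df_A$ and $dW'$ are contained in $\cE\otimes W'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F2) and \eqref{eq:edim}, the minimum of $\pd(f_A;\cdot)$ is $\rho$. Transcendence degree is submodular and linear dimension is modular. Hence the intersection of two minimizers is a minimizer, and there is a smallest minimizer $Y$. Submodularity also gives
\[
\pd\big(f_A;Y\cap(V_A+C)\big)\le\pd(f_A;Y)+\pd(\theta;V_A)-\pd(\theta;Y+V_A)\le\rho+p-p.
\]
Here $\pd(\theta;V_A)=p$ by Lemma~\ref{lem:free}, and $\pd(\theta;Y+V_A)\ge p$ by (F2). Thus $Y\subseteq V_A+C$, and we set $W_A=Y\cap V_A$.

(a) We have $\rho\le\pd(f_B;W_{A'})\le\pd(f_A;W_{A'})\le\pd(f_{A'};W_{A'})=\rho$. This proves both claims. With $A'=A$, it also shows that $f_A$ is algebraic over $\kappa(W_A,e^{W_A})$.

(b) The point $\theta^x$ is generic and gives the same tuple $f_A$. The argument above, applied at $\theta^x$, shows that $Y\subseteq\varphi_x(V_A+C)$. The map $\varphi_x$ is a bijection between the spaces inside $V_A+C$ and those inside $\varphi_x(V_A+C)$. It preserves inclusions and $\pd(f_A;\cdot)$. So it maps the smallest minimizer $Y$ to itself.

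(c) Suppose that $\partial\ne0$, and let $W_0=W_A\cap\ker\partial$. Then $W_0\ne W_A$, and $\partial$ kills $\kappa(W_0,e^{W_0})$. By (F3), the transcendence degree of $\kappa(W_A,e^{W_A})$ over this field exceeds $\dim(W_A/W_0)$. Hence $\pd(f_B;W_0)<\rho$, which contradicts (F2).

(d) By (c) and duality, the $\omega_w$ with $w\in W_A$ span the differentials of $\kappa(W_A,e^{W_A})$ over $\kappa$. Since $f_A$ is algebraic over this field, $W_A$ has the stated property. Conversely, suppose that $W'$ has it. Then all differentials of $\kappa(f_A,W',e^{W'})$ lie in $\cE\otimes W'$. So $\pd(f_A;W')\le\td(\kappa/C)\le\rho$, and $W_A\subseteq W'$.
\end{proof}

Start with $A=B$. As long as some $x\in X$ satisfies $W_{A\cup\{x\}}\cap V_B\ne W_A\cap V_B$, add it to $A$. Each addition increases the dimension of this intersection, and $\dim V_B\le pk$. The process therefore stops with
\begin{equation}\label{eq:sizeA}
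|A|\le p(k+1).
\end{equation}
Fix this $A$ for the rest of the proof, and put
\[
W=W_A,\qquad L=\kappa(W,e^W),\qquad m=\dim V_A\le k|A|,\qquad \tau=k(|A\setminus B|+1).
\]

For $x\in X\setminus A$, list the $\tau$ exponents of $(A\setminus B)\cup\{x\}$ input by input, in the order of \eqref{eq:model}. Let $V^t_x$ be spanned by $V_B$ and the first $t$ of them, and let $W^t_x=W_{A\cup\{x\}}\cap V^t_x$. By (D), we have $dV^{t+1}_x\subseteq\cE\otimes(V^t_x\oplus\bQ^J)$. Together with Lemma~\ref{lem:hull}(d) and the choice of $A$, this gives
\begin{equation}\label{eq:tower}
W^0_x=W\cap V_B,\qquad dW^{t+1}_x\subseteq\cE\otimes W^t_x\quad(0\le t<\tau),\qquad df_x\in\cE\otimes W^\tau_x.
\end{equation}

\subsubsection*{Step 4: One denominator for all inputs}

Expressing $f_x$ through $e^{W_x^\tau}$ may require roots of the exponentials that belong to $A$. We show that one small order of roots serves all $x$ at once.

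Let $\Lambda_0=\Lambda\cap V_A$ and $Q_A=\prod_{z\in A}Q_z$. By \eqref{eq:gauss} and \eqref{eq:integral}, multiplication by $qQ_A$ embeds $\Lambda_0$ in $\cP$. We view $\cP$ as a lattice of integer coefficient vectors with the $\ell_1$ norm. The images of the exponents of $A$ have small norm, and they span the image of $\Lambda_0$ over $\bQ$.

A lattice of rank $m$ with $m$ independent vectors of norm at most $\beta$ has a basis of vectors of norm at most $m\beta$. Use such a basis $\lambda_1,\dots,\lambda_m$ to identify $\Lambda_0=\bZ^m$ and $V_A=\bQ^m$. By Cramer's rule, the exponents of $A$ have small coordinates. Likewise, a small positive multiple of each $\lambda_i$ is a small integer combination of these exponents.

Put $T_i=e^{\lambda_i}$. By (D), there is a nonzero small Laurent polynomial $D$ in $(\theta,T)$ such that
\begin{equation}\label{eq:matrices}
D\,dv=\sum_\xi\xi\otimes(S_\xi v,\,S'_\xi v)\quad(v\in V_A),\qquad
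D\,df_z=\sum_\xi\xi\otimes(a_{z,\xi},\,0)\quad(z\in A).
\end{equation}
Here $\xi$ ranges over finitely many monomials, $S_\xi$ and $S'_\xi$ are small integer matrices, and the $a_{z,\xi}$ are small integer vectors. The zero in the second formula comes from Lemma~\ref{lem:hull}(d). The monomials are linearly independent over $\bQ$. So, for a subspace $W'\subseteq V_A$, we have $dv\in\cE\otimes W'$ exactly when $S_\xi v\in W'$ and $S'_\xi v=0$ for all $\xi$.

\begin{lemma}\label{lem:denominator}
The space $W$ has a basis of small integer vectors. Moreover, there are a subspace $U$ with $W\subseteq U\subseteq V_A$ and a small positive integer $H$ such that:
\begin{enumerate}
\item[(a)] $U$ has a basis of small integer vectors;
\item[(b)] the exponentials of a basis of a complement of $W$ in $U$ are algebraically independent over $L$;
\item[(c)] $(\Lambda+U+W^\tau_x)\cap V_A\subseteq H^{-1}\Lambda_0+U$ for every $x\in X\setminus A$.
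\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hull}(d), all $S'_\xi$ vanish on $W$, and $W$ is the smallest subspace that contains all $a_{z,\xi}$ and is invariant under all $S_\xi$. It is thus spanned by the images of the $a_{z,\xi}$ under products of at most $m$ matrices $S_\xi$. These vectors are small. By Cramer's rule, $W$ is also the kernel of a small integer matrix.

Define
\[
U_0=W,\qquad U_{t+1}=\{v\in V_A:dv\in\cE\otimes U_t\},\qquad U=U_m.
\]
The sequence is increasing because $dW\subseteq\cE\otimes W$, so it is constant from index $m$ on. Hence
\begin{equation}\label{eq:U}
U=\{v\in V_A:dv\in\cE\otimes U\}.
\end{equation}

(a) A vector $v$ is in $U_m$ exactly when two conditions hold. Every product of $m$ matrices $S_\xi$ maps $v$ into $W$, and every shorter product maps $v$ into the kernels of all $S'_\xi$. These are linear conditions with small integer coefficients. Selecting at most $m$ of them gives a small integer matrix $\Pi$ with kernel $U$. Cramer's rule then gives a small basis.

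(b) Each $U_{t+1}$ is algebraic over $\kappa(U_t,e^{U_t})$. By induction, $U$ is algebraic over $L(e^U)$. Therefore
\[
\td(L(e^U)/L)=\pd(f_B;U)-\pd(f_B;W)+\dim(U/W)\ge\dim(U/W).
\]

(c) Stack all the matrices $\Pi S_\xi$ and $S'_\xi$. The resulting matrix has $m$ columns and small entries, and its kernel is $U$ by \eqref{eq:U}. Let $M_1$ be the absolute value of a nonzero minor of maximal size, with $M_1=1$ if the matrix is zero. Then $M_1$ is small. We claim that, for $v\in V_A$,
\begin{equation}\label{eq:lift}
dv\in\cR\otimes_\bZ\big((\Lambda_0+U)\oplus\bZ^J\big)\quad\Longrightarrow\quad M_1v\in\Lambda_0+U.
\end{equation}
Indeed, apply $\Pi\oplus\mathrm{id}$ to $D\,dv$. The coordinates of the result lie in $\cR\cap\bQ\cP=\cP$, so all $\Pi S_\xi v$ and $S'_\xi v$ are integer vectors. Subtract an element of $U$ so that $v$ is supported on the columns of the chosen minor. Cramer's rule now gives \eqref{eq:lift}.

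Fix $x$ and put $G_t=(\Lambda+U+W^t_x)\cap V_A$. We show by induction that
\[
(MM_1)^tG_t\subseteq\Lambda_0+U.
\]
For $t=0$, we have $W^0_x\subseteq U$, so $G_0=\Lambda_0+U$. Now let $v=\lambda+u+w\in G_{t+1}$, with $\lambda\in\Lambda$, $u\in U$ and $w\in W_x^{t+1}$. By (D), the differentials of these elements have coefficients in $\cR\otimes\bQ$. Hence \eqref{eq:integral}, \eqref{eq:tower} and \eqref{eq:U} give
\[
M\,dv\in\cR\otimes_\bZ\big((\Lambda+U+W^t_x)\oplus\bZ^J\big).
\]
By \eqref{eq:matrices}, $M\,dv$ also lies in $\cR\otimes_\bZ(V_A\oplus\bQ^J)$. Tensoring with a flat module commutes with the intersection of two subgroups, so $M\,dv\in\cR\otimes_\bZ(G_t\oplus\bZ^J)$. By the induction hypothesis, \eqref{eq:lift} applies to $(MM_1)^tMv$, which completes the induction.

Take $H=(MM_1)^\tau$. This integer is small and does not depend on $x$.
\end{proof}

\subsubsection*{Step 5: One field of small degree for all inputs}

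Define
\[
K=C\big(\theta,e^{H^{-1}\Lambda_0+U}\big),\qquad K_0=K\cap\oL.
\]
Then $L\subseteq K_0\subseteq\cE$.

\begin{lemma}\label{lem:field}
The degree $[K_0:L]$ is small. For every $x\in X\setminus A$,
\begin{equation}\label{eq:built}
W^{t+1}_x\subseteq K_0(e^{W^t_x})\quad(0\le t<\tau),\qquad f_x\in K_0(e^{W^\tau_x}).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The degree.} The field $K_1=C(\theta,e^{\lambda_1/H},\dots,e^{\lambda_m/H})$ is a rational function field in $p+m$ variables. Let $F_1\subseteq K_1$ be generated over $C$ by $f_B$, a small basis of $W$, and the exponentials of a small basis of $U$. Each of these generators has small degree in the variables.

Choose a transcendence basis of $F_1$ among the generators, and complete it to a transcendence basis of $K_1$ by a tuple $\zeta$ of variables. By (F6), $[K_1:F_1(\zeta)]$ is small. The field $L(e^U)$ is algebraic over $F_1$, and $K$ is its compositum with $K_1$. So $\zeta$ is algebraically independent over $L(e^U)$, and $[K:L(e^U,\zeta)]$ is small.

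By Lemma~\ref{lem:denominator}(b), $L(e^U,\zeta)$ is an increasing union of purely transcendental extensions of $L$. It is therefore linearly disjoint from $\oL$ over $L$, and
\[
[K_0:L]=[K_0(e^U,\zeta):L(e^U,\zeta)]\le[K:L(e^U,\zeta)].
\]

\emph{The inclusions.} We omit the subscript $x$. Put $L_0=\kappa(W^0,e^{W^0})$ and $\cE_B=C(\theta,e^{V_B})$, so that $L_0\subseteq L\cap\cE_B$. Let $g\in W^{t+1}$ if $t<\tau$, and let $g=f_x$ if $t=\tau$. We first show, by induction on $t$, that $g\in\oL_0(e^{W^t})$.

By the induction hypothesis, or by definition if $t=0$, we have $W^t\subseteq\oL_0(e^{W^t})$. By \eqref{eq:tower}, $g$ is therefore algebraic over $\oL_0(e^{W^t})$. Since $W^t\cap V_B=W^0$, we can write
\[
W^t=W^0\oplus Y,\qquad V=V_B\oplus Y\oplus Y'.
\]
Choose bases of $Y$ and $Y'$, scaled so that their exponentials $y,y'$ satisfy $g\in\cE_B(y,y')$. The entries of $y$ and $y'$ are algebraically independent over $\cE_B$ by Lemma~\ref{lem:free}, and $g$ is algebraic over $\oL_0(y)$. The field $\oL_0$ is algebraically closed in $\overline{\cE_B}(y')$. Adjoining the independent variables $y$ preserves this property. Hence $g\in\oL_0(y)$, which completes the induction.

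Now let $F=C(\theta,e^{\Lambda+U+W^\tau})$. This field contains $g$ and $L(e^{W^t})$. By Galois theory, every field between $L(e^{W^t})$ and $\oL(e^{W^t})$ is generated over $L(e^{W^t})$ by its intersection with $\oL$. Applying this to $F\cap\oL(e^{W^t})$ gives
\[
g\in(F\cap\oL)(e^{W^t}).
\]

It remains to show that $F\cap\oL\subseteq K$. An element $a\in F\cap\oL$ lies in $C(\theta,e^{\Lambda'})$ for a finitely generated subgroup $\Lambda'$ of $\Lambda+U+W^\tau$. Write $\Lambda'=(\Lambda'\cap V_A)\oplus\Lambda''$, with $\Lambda''$ free. The exponentials of a basis of $\Lambda''$ are algebraically independent over $C(\theta,e^{V_A})$, whereas $a$ is algebraic over that field. So $a$ is constant as a rational function of these exponentials, that is, $a\in C(\theta,e^{\Lambda'\cap V_A})$. This field is contained in $K$ by Lemma~\ref{lem:denominator}(c).
\end{proof}

\subsubsection*{Step 6: A group acting on the outputs}

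By Lemma~\ref{lem:hull}(b), each $\varphi_x$ with $x\in X\setminus A$ restricts to an automorphism of $L$. Let $G$ be the group generated by these restrictions. Its elements fix $\kappa$, preserve $W+C$, and commute with $\exp$ on $W+C$. They also preserve $W+(C\cap\bR)$, because $\theta$ and the witnesses are real.

\begin{lemma}\label{lem:finite}
The group $G$ is finite, and $|G|\le3^{m^2}$.
\end{lemma}

\begin{proof}
Let $w=(w_1,\dots,w_l)$ be a basis of $W$. Take finitely many polynomials that generate the ideal of relations of $(w,e^w)$ over $\kappa$, and substitute $(y,e^y)$ into them. This gives a system $\Phi(y)=0$ with solution $w$.

The Jacobian of $\Phi$ at $w$ has entries in $\kappa(w,e^w)$. A nonzero kernel vector $\eta$ over this field would define a $\kappa$-derivation with $\partial w_i=\eta_i$ and $\partial e^{w_i}=e^{w_i}\eta_i$. Its extension to the algebraic extension $L$ would contradict Lemma~\ref{lem:hull}(c). So the Jacobian has rank $l$.

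Let $\sigma\in G$. Applying $\sigma$ to the equations and to a nonzero minor shows that $\sigma(w)\in\bR^l$ is also a solution at which the Jacobian has rank $l$. It is therefore an isolated solution. By (F4), applied to the real and imaginary parts of $\Phi$, there are finitely many isolated real solutions. Since $\sigma(w)$ determines $\sigma$, the group $G$ is finite.

An element that acts trivially on $(W+C)/C$ translates $w$ by a vector of constants. Since it has finite order, this vector is zero. Hence $G$ embeds in $\mathrm{GL}_l(\bQ)$, and (F5) applies with $l\le m$.
\end{proof}

Let $\Gamma$ be the group of automorphisms of $\oL$ whose restriction to $L$ belongs to $G$. Let $L^{\exp}$ be the smallest subfield of $\bC$ that contains $\oL$ and is closed under $\exp$.

\begin{lemma}\label{lem:extend}
Each $\sigma\in\Gamma$ extends uniquely to an automorphism of $L^{\exp}$ that commutes with $\exp$. These extensions define an action of $\Gamma$ on $L^{\exp}$.
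\end{lemma}

\begin{proof}
Put $Z_0=W+C$ and $N_0=\oL$, and define $Z_{t+1}=N_t$ and $N_{t+1}=N_t(e^{N_t})$. Then $Z_t$ and $e^{Z_t}$ lie in $N_t$, and $L^{\exp}=\bigcup_tN_t$. We maintain the following statement:
\begin{quote}
Every finite subset of $N_t$ is algebraic over $\kappa(Y,e^Y)$ for some space $Y\subseteq Z_t$ with $\pd(f_B;Y)=\rho$.
\end{quote}
For $t=0$, take $Y=W+C$.

Assume the statement for $t$. Let $v_1,\dots,v_l\in N_t$ be $\bQ$-linearly independent modulo $Z_t$. Choose $Y$ for any finite subset of $N_t$ that contains them. By (F2),
\[
\rho\le\pd\Big(f_B;Y+\sum_i\bQ v_i\Big)=\rho-l+\td\big(\kappa(Y,e^Y,e^{v_1},\dots,e^{v_l})/\kappa(Y,e^Y)\big)\le\rho.
\]
Since the finite subset was arbitrary, the $e^{v_i}$ are algebraically independent over $N_t$. Every finite subset of $N_{t+1}$ lies in a field generated by finitely many elements of $N_t$ and one such family $e^{v_i}$. So the displayed equality also gives the statement for $t+1$.

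The independence shows that the ring $N_t[e^{N_t}]$ is the direct sum of the lines $N_te^v$, one for each class $v\in N_t/Z_t$. Suppose that $\sigma$ is an automorphism of $N_t$ that preserves $Z_t$ and commutes with $\exp$ on $Z_t$. Then $ae^v\mapsto\sigma(a)e^{\sigma(v)}$ is a well-defined automorphism of this ring, and hence of its fraction field $N_{t+1}$. It preserves $Z_{t+1}$ and commutes with $\exp$ there, and it is the only extension that does so. Induction gives existence and uniqueness on $L^{\exp}$. Uniqueness implies that extension respects composition.
\end{proof}

\subsubsection*{Step 7: Counting}

By \eqref{eq:built}, every $f_z$ with $z\in X\setminus A$ is obtained from $K_0$ by field operations and exponentials. So it lies in $L^{\exp}$, and its stabilizer $\Gamma_z\subseteq\Gamma$ contains $\mathrm{Gal}(\oL/K_0)$. The latter group has index $|G|\,[K_0:L]$ in $\Gamma$.

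Let $x\in X\setminus A$. The embedding $\varphi_x$ preserves $L$, so it maps $K_0$ into $\oL$. Extend its restriction to $K_0$ to an element $\sigma_x\in\Gamma$. Both $\sigma_x$ and $\varphi_x$ commute with $\exp$ on each $W^t_z$. Induction along \eqref{eq:built} shows that they agree on every $K_0(e^{W^t_z})$, and in particular at $f_z$. By \eqref{eq:witness},
\[
\sigma_x\in\Gamma_z\iff z\ne x\qquad(x,z\in X\setminus A).
\]

Enumerate $X\setminus A=\{z_1,\dots,z_l\}$. The chain
\[
\Gamma\supset\Gamma_{z_1}\supset\Gamma_{z_1}\cap\Gamma_{z_2}\supset\dots\supset\Gamma_{z_1}\cap\dots\cap\Gamma_{z_l}
\]
is strictly decreasing, because $\sigma_{z_i}$ is lost at step $i$. Each step at least doubles the index, so $2^l\le|G|\,[K_0:L]$. By \eqref{eq:sizeA} and Lemmas~\ref{lem:field} and~\ref{lem:finite},
\[
|X|\le p(k+1)+m^2\log_23+\log_2[K_0:L]\le\big(2p(k+1)h\big)^c
\]
for an absolute constant $c$.

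If $k=0$, then $V=0$, $A=B$, $L=C(f_B)$, $K=C(\theta)$, and $G$ is trivial. The degree bound in the proof of Lemma~\ref{lem:field} becomes $[K_0:L]\le2^{h\rho}$, by (F6) and (M1). Hence $|X|\le\rho+h\rho\le p(h+1)$. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

Suppose that $S\subseteq\cX$ determines $x$. Then there is $\alpha_{S,x}>0$ such that every $\theta'\in\Theta$ whose confidence is within $2\alpha_{S,x}$ of $r_\theta$ on $S$ satisfies $|r_{\theta'}(x)-r_\theta(x)|<\gamma$. Otherwise, compactness and continuity would give a parameter that agrees with $\theta$ on $S$ but not at $x$. Let $\alpha_0$ be the minimum of $\alpha_{S,x}$ over the finitely many such pairs.

Let $\alpha\le\alpha_0$. If the sample determines $x$ and $r_\theta(x)\ge1/2$, then $\tilde g(x)=+1$. As in Lemma~\ref{lem:loo}, negative predictions therefore contribute at most $\pi_+s/(n+1)$ to the expected excess risk. The true parameter is among those tested, so $\tilde g(x)=+1$ implies $r_\theta(x)\ge1/2-\gamma$. Positive predictions thus contribute at most $2\gamma$. \qed

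\subsection{Proof of Proposition~\ref{prop:networks}}

Take all the $v_i$ as exponents. There are at most $N^2$ of them. Write all signals over a common denominator, namely the product of the positive denominators of the constants and the softmax denominators used so far, with one factor for each operation.

An operation raises the largest degree among the numerators and this denominator by at most one. It multiplies the largest sum of absolute coefficients by at most $\max(2^b,N)$. Each exponent can be written over the cube of the current denominator. This gives (M1) with $h=O(N(b+\log N))$.

All denominators are positive, which gives (M2). At $\theta=0$, a softmax denominator with $t$ terms equals $t$ for every input. So (M3) holds with $q$ equal to the cube of the final common denominator at $\theta=0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For $v\in\{0,1\}^d$, let $\mu_v$ put mass $1/2$ on $v$ and spread the rest uniformly over the other vertices. Fix a small $\eta>0$. We draw $v$ uniformly, and then draw a parameter with $r_\theta(v)\le\eta$ and $r_\theta(x)\ge0.9$ for all $x\ne v$, as follows.

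(a) The functions $\beta\mapsto\tanh(t+\beta)$, for $t=0,\dots,d$, have disjoint sets of complex poles, so they are linearly independent. Hence there are $\beta_0,\dots,\beta_d$ such that the matrix $(\tanh(t+\beta_j))_{t,j}$ is invertible. The Hamming distance from $x$ to $v$ is affine in $x$, so the network can represent any function of this distance. Choose $\theta$ with $f_x=3$ for $x\ne v$ and $r_\theta(v)\le\eta$.

(b) Draw $c_0$ uniformly from $[3,4]$. Independently, draw $(a,w,w_0)$ uniformly from a bounded open set on which the unit is inactive at every $x\ne v$ and $r_\theta(v)\le\eta$ for all such $c_0$. Such a set exists because a hyperplane strictly separates $v$ from the other vertices.

(c) Draw $(w,w_0)$ uniformly from a bounded open set on which $r_\theta(v)<\eta$ and $r_\theta(x)>1-\eta$ for all $x\ne v$.

In each case, the law of the data given $(v,\theta)$ is within total variation distance $O(n\eta)$ of the following ideal law. The inputs are independent and uniform on the vertices other than $v$. Their confidence, if observed, is one common value whose distribution does not depend on $v$.

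Under the ideal law, condition on the data and on the learner's randomness. Suppose that $t\le n$ distinct vertices have been seen. Then $v$ is uniform on the other $2^d-t$ vertices. If the learner labels a fraction $\phi$ of those positive, its conditional expected excess risk is at least
\[
\phi\,\frac{1-2\eta}{2}+(1-\phi)\cdot0.8\cdot\frac{2^d-t-1}{2(2^d-1)}\ \ge\ \frac15,
\]
provided that $\eta\le0.3$. Here we used $t\le2^{d-1}-1$.

For sufficiently small $\eta$, the average excess risk under the true law therefore exceeds $1/6$. The same then holds conditionally on some $v$, and we take $\mu=\mu_v$. This proves (a). In (b) and (c), the conditional law of $\theta$ is absolutely continuous, so the set of parameters with expected excess risk at least $1/6$ has positive Lebesgue measure. \qed

\end{document}
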